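\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\xad}{x_\alpha^\delta}
\newcommand{\xdag}{x^\dagger}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Sharp convergence rates for $\ell^1$-regularization and lacking
sparsity without a smallness condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
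\maketitle

\begin{abstract}
Convergence rates for $\ell^1$-regularization with non-sparse solutions are
usually derived from source elements which interpolate sign patterns of
length $n$, have norm at most $\gamma_n$, and obey a bound $c<1$ off the
pattern. We extend the rates theorem of Flemming, Hofmann and Veseli\'c to
bounds which exceed one, grow with $n$, or are missing altogether. For
power-type constants the resulting H\"older exponent is an explicit step
function of $c$, and we prove matching lower bounds. For operators bounded on
$\ell^2$ we characterize the sequences of constants which guarantee a rate.
In particular, restricted injectivity alone suffices if
$\sum_n 1/(\sqrt n\,\gamma_n)=\infty$, and this condition is sharp. We also
answer a question of Flemming and Gerth by showing that $c$ influences the
order of growth of $\gamma_n$.
\end{abstract}

\noindent\textbf{MSC2020 subject classification:} 65J20, 47A52, 49N45

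\section{Introduction}

Among the variants of Tikhonov regularization, $\ell^1$-regularization is the
standard choice if the unknown has few significant coefficients. Let
$A:\ell^1\to Y$ be a bounded linear operator from the real sequence space
$\ell^1=\ell^1(\N)$ into a real Banach space $Y$. We wish to recover
$\xdag\in\ell^1$ from data $y^\delta\in Y$ with
\begin{equation}\label{eq:noise}
\|A\xdag-y^\delta\|_Y\le\delta .
\end{equation}
For $1\le p<\infty$ and $\alpha>0$, the approximations $\xad$ are the
minimizers in
\begin{equation}\label{eq:l1}
\|Ax-y^\delta\|_Y^p+\alpha\|x\|_1\to\min,\qquad x\in\ell^1 .
\end{equation}
They exist whenever the images $Ae^{(k)}$ of the unit sequences tend weakly
to zero (cf.~\cite{BFH13,FG18}). Often $x$ is the coefficient sequence of a
Hilbert space element with respect to an orthonormal basis, and the forward
map is bounded on that space. Then there is $B>0$ with
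\begin{equation}\label{eq:B}
\|Ax\|_Y\le B\|x\|_2\qquad\text{for all }x\in\ell^1 .
\end{equation}

Rates for non-sparse $\xdag$ go back to \cite{BFH13} and \cite{FH15}, and
these results were unified by Flemming, Hofmann and Veseli\'c in
\cite[Theorem~2.2]{FHV16}. Their hypothesis is that sign patterns on sets of
$n$ indices are interpolated by elements $A^*\eta$ with
$\|\eta\|_{Y^*}\le\gamma_n$ whose remaining components are bounded by a
constant $c<1$. They observe that interpolation alone amounts to a
\emph{restricted injectivity property}, and they propose to study bounds
$c_n\in[0,1)$ depending on $n$ as well as the use of uncertainty principles
for ill-posed problems.

Later work took two directions. Flemming and Gerth \cite{FG18} proved that,
for the index sets $\{1,\dots,n\}$, every injective weak*-to-weak continuous
operator satisfies the hypothesis for each $c\in(0,1)$ with \emph{some}
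sequence $(\gamma_n)$. Further results of this general kind are in
\cite{Fle16,Fle17,GH17}. The argument of \cite{FG18} gives no bound on
$\gamma_n$, and whether $c$ affects the growth of $\gamma_n$ is posed as an
open problem in \cite[Section~5]{FG18}. On the other hand, Miller and Hohage
\cite{MH21} found optimal rates and converse results when $\|Ax\|_Y$ is
equivalent to a weighted $\ell^2$-norm (see \cite{RBHR26} for a statistical
version). For linear operators this forces $e^{(k)}\in\mathcal R(A^*)$ for
all $k$, which is the case $c=0$.

Our aim is a quantitative theory without the restriction $c<1$. The idea is to
combine source elements belonging to several values of $n$, chosen so that
their large components fall into different ranges of indices. This gives
Theorem~\ref{th:vi}, whose simplest case is the theorem of \cite{FHV16}. It
has three consequences.
\begin{itemize}
\item Let $c\in(0,\infty)$ and $\gamma_n=\cO(n^a)$, and let the tails of
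$\xdag$ be $\cO(n^{-s})$. Assume $\|Ae^{(k)}\|_Y=\cO(k^{-b})$ with
$0<b\le a$ or, if all index sets are admitted, assume \eqref{eq:B} and put
$b=1/2$. Then the rate is $\cO(\delta^\nu)$ with
\begin{equation}\label{eq:nu}
\nu=\frac{s}{s+a\,(a/b)^{j}},\qquad
j=\left\lfloor\frac{\log 2}{\log(1+1/c)}\right\rfloor .
\end{equation}
This exponent is optimal for every $c$ in the first setting, and for every
$c$ other than the jump points of $j$ in the second.
\item Under \eqref{eq:B} and monotonicity assumptions, we obtain a necessary
and sufficient condition on $(\gamma_n)$ and $(c_n)$ for these sequences to
guarantee a rate.
\item Under \eqref{eq:B}, restricted injectivity alone gives an explicit rate
if $\sum_n1/(\sqrt n\,\gamma_n)=\infty$. If the series converges, then
convergence can be arbitrarily slow.
\end{itemize}
Optimality refers to the class of all operators with the given constants. Our
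lower bounds concern
\[
E(\delta):=\sup_{y^\delta\text{ with }\eqref{eq:noise}}\;
\inf_{\alpha>0}\;\inf_{\xad}\|\xad-\xdag\|_1 ,
\]
so they apply to every parameter choice. They hold for every $p\ge1$.

The paper is organized as follows. Section~\ref{sc:suff} contains the general
theorem. Sections~\ref{sc:nat} and~\ref{sc:size} treat the two standard
families of index sets, including the lower bounds, and Section~\ref{sc:rip}
deals with restricted injectivity. Section~\ref{sc:ex} gives two examples, one
of which answers the question from \cite{FG18}. Section~\ref{sc:out} lists
what remains open.

\section{Sufficient condition for convergence rates}\label{sc:suff}

We look for variational inequalities
\begin{equation}\label{eq:vi}
\beta\|x-\xdag\|_1\le\|x\|_1-\|\xdag\|_1+\varphi(\|Ax-A\xdag\|_Y)
\qquad\text{for all }x\in\ell^1,
\end{equation}
where $\beta\in(0,1]$ and $\varphi$ is a concave index function, that is,
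concave, continuous and strictly increasing on $[0,\infty)$ with
$\varphi(0)=0$. For $p>1$ it is known that \eqref{eq:vi} implies
$\|\xad-\xdag\|_1=\cO(\varphi(\delta))$ if $\alpha=\delta^p/\varphi(\delta)$,
or if $\delta\le\|A\xad-y^\delta\|_Y\le\tau\delta$ with a fixed $\tau\ge1$
(see \cite{HM12} and \cite[Propositions~13 and~14]{FG18}).

Let $P_M$ be the coordinate projection onto $M\subseteq\N$. A \emph{sign
pattern} on $M$ is a sequence with values in $\{-1,0,1\}$ and support in $M$.
As in \cite{FHV16} we fix families $\M_n$ of sets with $n$ elements such that
$\{1,\dots,n\}\in\M_n$. We put $S_0(x):=0$ and
\begin{gather*}
S_n(x):=\sup\{\|P_Mx\|_1:M\in\M_1\cup\dots\cup\M_n\},\\
u_n(x):=S_n(x)-S_{n-1}(x),\qquad \sigma_n(x):=\|x\|_1-S_n(x).
\end{gather*}
Then $u_n(x)\ge0$ and $\sigma_n(x)=\sum_{k>n}u_k(x)\to0$.

Throughout, $(\gamma_n)$ is a nondecreasing sequence in $(0,\infty)$, and
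$c_n\in[0,\infty]$. We say that $A$ satisfies \emph{condition} (S) with
$(\gamma_n)$ and $(c_n)$ if for all $n$, all $M\in\M_n$ and all sign patterns
$\xi$ on $M$ there is $\eta\in Y^*$ with
\begin{equation}\tag{S}
\|\eta\|_{Y^*}\le\gamma_n,\qquad P_{\supp\xi}A^*\eta=\xi,\qquad
\|(I-P_{\supp\xi})A^*\eta\|_\infty\le c_n .
\end{equation}
For $c_n=c<1$ this is \cite[Assumption~2.1]{FHV16}. The following duality is
known for matrices \cite[Section~2]{JN11} and, for $c_n=\infty$, from
\cite[Proposition~5.1]{FHV16}. For $c_n<1$ the inequality is the robust null
space property of \cite[Section~4.3]{FR13}.

\begin{lemma}\label{lem:dual}
With the convention $\infty\cdot0=0$, condition {\rm(S)} holds if and only if
\begin{equation}\label{eq:primal}
\|P_Mx\|_1\le\gamma_n\|Ax\|_Y+c_n\|(I-P_M)x\|_1
\end{equation}
for all $n\in\N$, $M\in\M_n$ and $x\in\ell^1$.
\end{lemma}

\begin{proof}
If $\eta$ belongs to $\xi=P_M\sgn x$, then
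\begin{equation}\label{eq:id}
\|P_Mx\|_1=\la\eta,Ax\ra-\sum_{k\notin M}[A^*\eta]_k\,x_k,
\end{equation}
which gives \eqref{eq:primal}. Conversely, let $\xi$ be a sign pattern on $M$
and let $c_n<\infty$. By \eqref{eq:primal} the functional
$(Ax,(I-P_M)x)\mapsto\la\xi,x\ra$ is well defined on a subspace of
$Y\times\ell^1$ and dominated by
$(y,z)\mapsto\gamma_n\|y\|_Y+c_n\|z\|_1$. The Hahn--Banach theorem yields
$\xi=A^*\eta+(I-P_M)\zeta$ with $\|\eta\|_{Y^*}\le\gamma_n$ and
$\|\zeta\|_\infty\le c_n$, and (S) follows. For $c_n=\infty$ extend instead
the functional $Ax\mapsto\la\xi,x\ra$, defined for $\supp x\subseteq M$.
\end{proof}

Our assumption refines \eqref{eq:primal} by a sequence $(d_k)$ which
describes the decay of elements of $\mathcal R(A^*)$.
Propositions~\ref{pr:nat} and~\ref{pr:size} will derive it from (S).

\begin{assumption}\label{as:main}
There is a nonincreasing sequence $(d_k)$ in $(0,\infty]$ such that, for all
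$n\in\N$, the number $\hat c_n:=\min\{c_n,\gamma_nd_{n+1}\}$ is finite and
\begin{equation}\label{eq:as}
S_n(x)\le\gamma_n\|Ax\|_Y+\sum_{k>n}\min\{c_n,\gamma_nd_k\}\,u_k(x)
\qquad\text{for all }x\in\ell^1 .
\end{equation}
\end{assumption}

A \emph{chain} consists of positive integers $n_1<\dots<n_J$, $J\ge1$, and a
number $q\in[0,1)$ such that
\begin{equation}\label{eq:chain}
\gamma_{n_l}\,d_{n_{l+1}+1}\le q\,\hat c_{n_l}\qquad\text{for }1\le l<J .
\end{equation}
Its \emph{factor} is
\[
\prod_{l=1}^J\frac{\hat c_{n_l}+q}{\hat c_{n_l}+1}.
\]
Let $N_\kappa(n)$ be the smallest value of $n_J$ among all chains with
$n_1\ge n$ and factor at most $\kappa$, and let $N_\kappa(n)=\infty$ if there
is no such chain. This number depends only on the three sequences in
Assumption~\ref{as:main}.

\begin{theorem}\label{th:vi}
Let Assumption~\ref{as:main} hold, let $\kappa\in[0,1/2)$, and suppose that
$N_\kappa(n)<\infty$ for all $n$. Then every $\xdag\in\ell^1$ satisfies
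\eqref{eq:vi} with $\beta=1-2\kappa$ and the concave index function
\begin{equation}\label{eq:phi}
\varphi(t)=2\inf_{n\in\N}\Bigl(\sigma_n(\xdag)
+(1-\kappa)\,\gamma_{N_\kappa(n)}\,t\Bigr).
\end{equation}
\end{theorem}

\begin{remark}
Let (S) hold with $c_n=c<1$ for arbitrary families $\M_n$. By
Lemma~\ref{lem:dual} we have $(1+c)S_n(x)\le\gamma_n\|Ax\|_Y+c\|x\|_1$, which
is \eqref{eq:as} with $d_k=\infty$. Chains with $J=1$ and $q=0$ give
$N_\kappa(n)=n$ for $\kappa=c/(1+c)$. Then $\beta=\frac{1-c}{1+c}$ and
$1-\kappa=\frac1{1+c}$. Thus, for nondecreasing $\gamma_n$, we recover
\cite[Theorem~2.2]{FHV16} with the same constants.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:vi}]
The main step is the estimate
\begin{equation}\label{eq:key}
S_n(h)\le\kappa\|h\|_1+(1-\kappa)\gamma_{N_\kappa(n)}\|Ah\|_Y
\qquad\text{for all }h\in\ell^1 .
\end{equation}
Take a chain realizing $N_\kappa(n)$. By \eqref{eq:chain} and the definition
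of $\hat c_{n_i}$ we have $d_{n_{i+1}+1}\le q\,d_{n_i+1}<\infty$ for
$2\le i<J$. Hence
\begin{equation}\label{eq:geo}
\min\{c_{n_l},\gamma_{n_l}d_k\}\le q^{\,i-l}\,\hat c_{n_l}
\qquad\text{for }l\le i\le J,\ k>n_i ,
\end{equation}
where $q^0=1$. Indeed, for $i=l$ this follows from the monotonicity of
$(d_k)$, and for $i>l$ we use
$\gamma_{n_l}d_k\le q^{i-l-1}\gamma_{n_l}d_{n_{l+1}+1}$ and
\eqref{eq:chain}.

Put $g:=\gamma_{n_J}\|Ah\|_Y$, $s_l:=S_{n_l}(h)$ for $l\le J$,
$s_{J+1}:=\|h\|_1$, and
\[
T_l:=\sum_{i=l}^Jq^{\,i-l}(s_{i+1}-s_i),\qquad V_l:=s_l+qT_l-g,
\qquad 1\le l\le J+1,
\]
so that $T_l\ge0$ and $T_{J+1}=0$. For $l\le J$, \eqref{eq:as} and
\eqref{eq:geo} give $s_l\le g+\hat c_{n_l}T_l$, that is,
$V_l\le(\hat c_{n_l}+q)T_l$. From $T_l=s_{l+1}-s_l+qT_{l+1}$ we obtain
$V_{l+1}-V_l=(1-q)T_l$. Therefore
$(1-q)V_l\le(\hat c_{n_l}+q)(V_{l+1}-V_l)$, or
\[
V_l\le\frac{\hat c_{n_l}+q}{\hat c_{n_l}+1}\,V_{l+1}.
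\]
If $V_{J+1}=\|h\|_1-g\ge0$, iteration yields
$S_n(h)-g\le V_1\le\kappa(\|h\|_1-g)$. Otherwise
$S_n(h)-g\le\|h\|_1-g\le\kappa(\|h\|_1-g)$. This proves \eqref{eq:key}.

The passage to \eqref{eq:vi} is the usual one (cf.~\cite{BFH13,JN11}). For
$h=x-\xdag$ and $M\in\M_1\cup\dots\cup\M_n$ the triangle inequality gives
\begin{align*}
\|x\|_1-\|\xdag\|_1
&\ge-\|P_Mh\|_1+\|(I-P_M)h\|_1-2\|(I-P_M)\xdag\|_1\\
&\ge\|h\|_1-2S_n(h)-2\|(I-P_M)\xdag\|_1 .
\end{align*}
We insert \eqref{eq:key} and optimize over $M$ and $n$ to obtain
\eqref{eq:vi} with \eqref{eq:phi}.

Finally, $\varphi$ is a nonnegative infimum of affine functions with slopes at
least $\gamma_1>0$. So it is concave, strictly increasing, and continuous on
$(0,\infty)$. Since $\sigma_n(\xdag)\to0$, we have
$\varphi(t)\to0=\varphi(0)$ as $t\to0$.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:dual}, estimate \eqref{eq:key} implies (S) with the
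constants $\gamma_{N_\kappa(n)}$ and $\kappa/(1-\kappa)$. The proof thus
gives explicit bounds for the constants whose existence is shown in
\cite{FG18}.
\end{remark}

\begin{corollary}\label{co:hoelder}
Let Assumption~\ref{as:main} hold with $c_n=c\in(0,\infty)$, $\gamma_n=Gn^a$
and $d_k=Dk^{-b}$, where $a\ge b>0$. If $\sigma_n(\xdag)=\cO(n^{-s})$ with
$s>0$, then \eqref{eq:vi} holds with some $\beta>0$ and
$\varphi(t)=\cO(t^\nu)$ as $t\to0$, where $\nu$ is given by \eqref{eq:nu}.
\end{corollary}

\begin{proof}
Since $(1+1/c)^{j+1}>2$, there is $q\in(0,1)$ with
$\kappa:=\bigl(\frac{c+q}{c+1}\bigr)^{j+1}<\frac12$. We have
$\underline c:=\min\{c,2^{-b}GD\}\le\hat c_n\le c$. Choose $K\ge2$ with
$GDK^{-b}\le q\underline c$. Then $n_1:=n$ and
$n_{l+1}:=\lceil Kn_l^{a/b}\rceil$, $1\le l\le j$, form a chain with factor
at most $\kappa$. Hence $\gamma_{N_\kappa(n)}=\cO(n^{a(a/b)^j})$. Now take
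$n=\lceil t^{-\nu/s}\rceil$ in \eqref{eq:phi}.
\end{proof}

The integer $j$ jumps at the points $c=(2^{1/m}-1)^{-1}$, $m\in\N$. In
particular, $j=0$ for $c<1$ and $j=1$ for $1\le c<1+\sqrt2$.

\section{Natural ordering}\label{sc:nat}

In this section $\M_n=\{\{1,\dots,n\}\}$, so that $u_k(x)=|x_k|$.

\begin{proposition}\label{pr:nat}
Let {\rm(S)} hold, and let $(d_k)$ be a nonincreasing sequence in
$(0,\infty)$ with $\|Ae^{(k)}\|_Y\le d_k$. Then Assumption~\ref{as:main}
holds with the same $\gamma_n$ and $c_n$.
\end{proposition}

\begin{proof}
In \eqref{eq:id} we have
$|[A^*\eta]_k|=|\la\eta,Ae^{(k)}\ra|\le\min\{c_n,\gamma_nd_k\}$ for $k>n$.
\end{proof}

So Corollary~\ref{co:hoelder} applies if $\|Ae^{(k)}\|_Y=\cO(k^{-b})$. We
show that each step in \eqref{eq:nu} really occurs. The operator consists of
bidiagonal blocks. A bidiagonal operator was used for a different purpose in
\cite{FH15}.

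\begin{proposition}\label{pr:natsharp}
Let $c,s>0$ and $a\ge b>0$. Let $Y=\ell^1$, or let $Y=\ell^2$ and
$a\ge b+1/2$. There are an injective $A:\ell^1\to Y$ and $\xdag\in\ell^1$
such that $\|Ae^{(k)}\|_Y=\cO(k^{-b})$, condition {\rm(S)} holds with $c_n=c$
and $\gamma_n=Gn^a$ for some $G$, $\sigma_n(\xdag)=\cO(n^{-s})$, and
\[
\limsup_{\delta\to0}\delta^{-\nu}E(\delta)>0 .
\]
\end{proposition}

\begin{proof}
Put $r:=a/b$, $\theta:=1+1/c$, $\mu_0:=1$ and
$\mu_l:=\theta^l-\theta^{l-1}$ for $l\ge1$. Then $\theta^j\le2$ and
$\mu_0+\dots+\mu_l=\theta^l=c\mu_{l+1}$. Define groups of indices
$k_{i,0}<\dots<k_{i,j}$, $i\in\N$, by
\[
k_{1,0}:=1,\qquad k_{i,l+1}:=\lfloor k_{i,l}^{\,r}\rfloor+1,\qquad
k_{i+1,0}:=2k_{i,j}.
\]
For $x\in\ell^1$ write $z_{i,l}:=x_{k_{i,l}}/\mu_l$ for $l\le j$ and
$z_{i,j+1}:=0$. Set
\[
[Ax]_{k_{i,l}}:=k_{i,l}^{-a}(z_{i,l}-z_{i,l+1}),\qquad
[Ax]_k:=k^{-b}x_k\quad\text{for all other }k .
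\]
This operator is injective. From $k_{i,l-1}^{-a}\le2^bk_{i,l}^{-b}$ and
$a\ge b$ we get $\|Ae^{(k)}\|_Y=\cO(k^{-b})$.

We verify \eqref{eq:primal}. If $k_{i,l}$ is the last index of group $i$
which does not exceed $n$, telescoping gives
\[
\sum_{m=0}^l|x_{k_{i,m}}|=\sum_{m=0}^l\mu_m|z_{i,m}|
\le\theta^l|z_{i,l+1}|+2\|Ax\|_Y\sum_{m=0}^lk_{i,m}^a .
\]
The first term on the right equals $c|x_{k_{i,l+1}}|$ with $k_{i,l+1}>n$ if
$l<j$, and it vanishes if $l=j$. The indices at least double from one group
to the next, so the sum of all $k_{i,m}^a$ with $k_{i,m}\le n$ is
$\cO(n^a)$. The remaining indices contribute at most
$\sum_{k\le n}k^b|[Ax]_k|\le n^a\|Ax\|_Y$, for both choices of $Y$. By
Lemma~\ref{lem:dual}, condition (S) holds as claimed.

Let $t_i:=k_{i,0}^{-s}$ and $\xdag:=\sum_it_ie^{(k_{i,0})}$. Then
$\sigma_n(\xdag)=\cO(n^{-s})$. Fix $i$ and put
$h:=\sum_{l=0}^j\mu_le^{(k_{i,l})}$, so that
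$Ah=k_{i,j}^{-a}e^{(k_{i,j})}$. The data $y^{\delta_i}:=A(\xdag-t_ih)$ have
noise level
\[
\delta_i:=t_ik_{i,j}^{-a}\le k_{i,0}^{-s-ar^j}=t_i^{1/\nu}.
\]
Suppose that, for some $\alpha$, a minimizer $x$ of \eqref{eq:l1} satisfies
$\|x-\xdag\|_1<\min\{1,\mu_j\}\,t_i$. Then $x_{k_{i,0}}>0$ and
\[
[Ax-y^{\delta_i}]_{k_{i,j}}
=k_{i,j}^{-a}\bigl([x-\xdag]_{k_{i,j}}/\mu_j+t_i\bigr)>0 .
\]
For small $\varepsilon>0$, replacing $x$ by $x-\varepsilon h$ therefore
strictly reduces the residual norm. It increases the $\ell^1$-norm by at most
$-\varepsilon+\varepsilon(\theta^j-1)\le0$. This contradicts minimality, and
so $E(\delta_i)\ge\min\{1,\mu_j\}\,\delta_i^\nu$.
\end{proof}

\section{Ordering by size}\label{sc:size}

In this section and the next, $\M_n$ consists of all sets with $n$ elements.
Then $u_k(x)$ is the $k$-th largest modulus of a component of $x$, and
$\sigma_n(x)$ is the error of best $n$-term approximation in $\ell^1$.

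\begin{proposition}\label{pr:size}
Let {\rm(S)} and \eqref{eq:B} hold. Then Assumption~\ref{as:main} holds with
$d_k=B/\sqrt k$ and with $\gamma_{2n},c_{2n}$ in place of $\gamma_n,c_n$.
\end{proposition}

\begin{proof}
Let $M$ carry $2n$ components of $x$ of largest modulus, and use
\eqref{eq:id}. By \eqref{eq:B} we have
$\|A^*\eta\|_2\le\Gamma:=B\gamma_{2n}$. Arranging the nonzero components of
$x$ outside $M$ by size, we find
\[
S_n(x)\le S_{2n}(x)\le\gamma_{2n}\|Ax\|_Y+\sum_{k>n}\zeta_ku_k(x)
\]
with $0\le\zeta_k\le c_{2n}$, $\sum_k\zeta_k^2\le\Gamma^2$, and $\zeta_k=0$
for $k\le2n$. For $K>2n$ we have $\sqrt{K-2n}\le(K-n)/\sqrt K$, and hence
\[
\sum_{k=n+1}^K\zeta_k
\le(K-n)\min\Bigl\{c_{2n},\frac{\Gamma}{\sqrt K}\Bigr\}
\le\sum_{k=n+1}^K\min\Bigl\{c_{2n},\frac{\Gamma}{\sqrt k}\Bigr\}.
\]
For $n<K\le2n$ the left-hand side is zero. Multiply by
$u_K(x)-u_{K+1}(x)\ge0$ and sum over $K>n$. This gives
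$\sum_{k>n}\zeta_ku_k(x)\le\sum_{k>n}\min\{c_{2n},\Gamma/\sqrt k\}u_k(x)$.
\end{proof}

Thus Corollary~\ref{co:hoelder} applies with $b=1/2$. The lower bounds rest on
the following construction. Let $h\in\ell^2$ be nonzero, nonnegative and
nonincreasing, and write $H_n:=h_1+\dots+h_n$. Let $\xi$ be a sign pattern
with $|\supp\xi|\le n$, and let $H_{n+L}>H_n$. Choose $L$ indices in
$\{1,\dots,n+L\}\setminus\supp\xi$. The sum of $h$ over them is at least
$H_{n+L}-H_n$, while $|\la\xi,h\ra|\le H_n$. Adding a suitable constant to
$\xi$ on these indices, we obtain $\eta$ with
\begin{equation}\label{eq:eta}
\begin{gathered}
\eta\perp h,\qquad P_{\supp\xi}\eta=\xi,\qquad
\|(I-P_{\supp\xi})\eta\|_\infty\le\lambda,\\
\|\eta\|_2\le\sqrt n+\lambda\sqrt L,\qquad\text{where }
\lambda:=\frac{H_n}{H_{n+L}-H_n}.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:blocks}
Let $(c_n)$ and $(\gamma_n/\sqrt n)$ be nondecreasing, $\gamma_1\ge1$ and
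$\rho>0$. For $i\in\N$ let $\omega_i\in(0,1]$, and let
$0\le g^{(i)}\le h^{(i)}$ be sequences such that $h^{(i)}$ is nonincreasing,
$\|g^{(i)}\|_1=1$ and $\|h^{(i)}\|_1\le2-\rho$. Suppose that for all $i$ and
$n$ the sequence $h=h^{(i)}$ satisfies one of the conditions
\begin{itemize}
\item[\rm(a)] $H_n\le\min\{c_n,\gamma_n/\sqrt L\}\,(H_{n+L}-H_n)$ for some
$L\in\N$,
\item[\rm(b)] $(\omega_i^{-1}-1)\|h\|_1\le\gamma_n\|h\|_2$.
\end{itemize}
Split $\N$ into infinitely many infinite blocks, each identified with $\N$.
Then there is an injective $A:\ell^1\to\ell^2$ satisfying \eqref{eq:B} with
$B=1$ and {\rm(S)} with $(2\gamma_n)$ and $(c_n)$, which has the following
property. If $(t_i)$ is positive and summable and $\xdag$ equals $t_ig^{(i)}$
on block $i$ for all $i$, then
\begin{equation}\label{eq:lower}
E(\delta)\ge\rho\,t_i\qquad\text{whenever }
\delta\ge\delta_i:=t_i\,\omega_i\|h^{(i)}\|_2 .
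\end{equation}
\end{lemma}

\begin{proof}
Let $Q_i$ be the orthogonal projection onto the span of $h^{(i)}$, and let $A$
act on block $i$ as $A_i:=I-(1-\omega_i)Q_i$. Each $A_i$ is a self-adjoint
invertible contraction on $\ell^2$. So $A$ is injective and \eqref{eq:B}
holds with $B=1$.

Consider a sign pattern $\xi$ with $n$ nonzero entries, all in block $i$. In
case (a) take $\eta$ from \eqref{eq:eta} and note that $A_i\eta=\eta$. In
case (b) take $\eta:=A_i^{-1}\xi=\xi+(\omega_i^{-1}-1)Q_i\xi$ and use
$\|Q_i\xi\|_2\le\|h\|_1/\|h\|_2$. In both cases $A_i\eta$ interpolates $\xi$,
is bounded by $c_n$ elsewhere, and
$\|\eta\|_2\le\sqrt n+\gamma_n\le2\gamma_n$. For a pattern with $n_i$ nonzero
entries in block $i$ and $\sum_in_i\le n$, we add these elements over the
blocks with $n_i\ge1$. Then (S) follows from $c_{n_i}\le c_n$ and
$\gamma_{n_i}^2\le n_i\gamma_n^2/n$.

Let $\tilde x$ arise from $\xdag$ by subtracting $t_ih^{(i)}$ on block $i$,
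and put $y^\delta:=A\tilde x$. Then $\|A\xdag-y^\delta\|_2=\delta_i$ and
\[
\|\tilde x\|_1=\|\xdag\|_1-t_i+t_i(\|h^{(i)}\|_1-1)\le\|\xdag\|_1-\rho t_i .
\]
Comparison with $\tilde x$ in \eqref{eq:l1} shows that
$\|\xad\|_1\le\|\tilde x\|_1$ for every $\alpha$ and every minimizer. This
proves \eqref{eq:lower}.
\end{proof}

We write $\chi_n:=e^{(1)}+\dots+e^{(n)}$.

\begin{proposition}\label{pr:sizesharp}
Let $a\ge b=1/2$ and $c,s>0$, and assume $(1+1/c)^j<2$. There are an injective
$A:\ell^1\to\ell^2$ and $\xdag\in\ell^1$ such that \eqref{eq:B} holds,
condition {\rm(S)} holds with $c_n=c$ and $\gamma_n=\cO(n^a)$,
$\sigma_n(\xdag)=\cO(n^{-s})$, and
\[
\liminf_{\delta\to0}\delta^{-\nu}E(\delta)>0 .
\]
\end{proposition}

\begin{proof}
Put $r:=2a$ and $\theta:=1+1/c$. Choose $\varepsilon\in(0,1/\theta]$ such
that $\vartheta:=(1+\varepsilon)\theta$ satisfies $\vartheta^j<2$. Let
$\mu_0:=1$ and $\mu_l:=\vartheta^l-\vartheta^{l-1}$ for $l\ge1$. Let
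$K:=2\varepsilon^{-r}$, $G:=\max\{1,c\sqrt{2K}\}$ and $\gamma_n:=Gn^a$. For
fixed $i$ put $n_0:=2^i$, $n_l:=\lceil n_{l-1}^r\rceil$, and
\[
g^{(i)}:=\frac{\chi_{n_0}}{n_0},\qquad
h=h^{(i)}:=\sum_{l=0}^j\mu_l\frac{\chi_{n_l}}{n_l},\qquad
\omega_i^{-1}:=1+G(\varepsilon n_j)^a\frac{\|h\|_2}{\|h\|_1}.
\]
Then $\|h\|_1=\vartheta^j$ and $H_n=\sum_l\mu_l\min\{1,n/n_l\}$. Condition
(b) of Lemma~\ref{lem:blocks} holds for $n>\varepsilon n_j$.

For $n\le\varepsilon n_j$ let $L:=\lceil Kn^r\rceil\le2Kn^r$. Then
$\gamma_n/\sqrt L\ge c$, so (a) reduces to $H_{n+L}\ge\theta H_n$. Let $l$ be
minimal with $n\le\varepsilon n_l$. If $l=0$, then
\[
H_{n+L}\ge h_1\min\{L,n_0\}\ge h_1n/\varepsilon\ge\theta H_n .
\]
If $l\ge1$, then $L\ge2n_{l-1}^r\ge n_l$, and so $H_{n+L}\ge\vartheta^l$.
On the other hand,
\[
H_n\le\vartheta^{l-1}+\varepsilon(\vartheta^j-\vartheta^{l-1})
\le(1+\varepsilon)\vartheta^{l-1}=\vartheta^l/\theta .
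\]
Hence the lemma applies with $\rho=2-\vartheta^j$.

Take $t_i:=2^{-is}$. The first $i$ blocks contain fewer than $2^{i+1}$ nonzero
components of $\xdag$, so $\sigma_n(\xdag)=\cO(n^{-s})$. Moreover,
\[
\delta_i\le\frac{2t_i}{G(\varepsilon n_j)^a}
\le C\,2^{-i(s+ar^j)}=Ct_i^{1/\nu}
\]
with $C$ independent of $i$. For small $\delta$ apply \eqref{eq:lower} with
the least $i$ such that $Ct_i^{1/\nu}\le\delta$. This gives
$E(\delta)\ge\rho\,2^{-s}(\delta/C)^\nu$.
\end{proof}

We now allow $c_n$ to grow and determine exactly how fast it may do so.

\begin{theorem}\label{th:dich}
Let $(c_n)$ and $(\gamma_n/\sqrt n)$ be nondecreasing, with
$c_1\in(1,\infty]$ and $\gamma_1\ge1$. Put
\[
\tilde c_n:=\min\{c_n,\gamma_n/\sqrt n\},\qquad
\Phi(n):=\bigl\lceil2(\gamma_n/\tilde c_n)^2\bigr\rceil ,
\]
and consider the condition
\begin{equation}\label{eq:D}
\sum_{l=1}^\infty\frac1{\tilde c_{n_l}}=\infty\quad
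\text{for some sequence $(n_l)$ in $\N$ with }n_{l+1}\ge\Phi(n_l).
\end{equation}
\begin{itemize}
\item[\rm(a)] Let \eqref{eq:D} hold, and let $B,G>0$ and $\beta\in(0,1)$.
There are integers $K(n)$ such that, for every $A$ satisfying \eqref{eq:B}
and {\rm(S)} with $(G\gamma_n)$ and $(c_n)$, and for every $\xdag\in\ell^1$,
inequality \eqref{eq:vi} holds with
\[
\varphi(t)=2\inf_{n\in\N}\bigl(\sigma_n(\xdag)+G\gamma_{K(n)}t\bigr).
\]
\item[\rm(b)] Let \eqref{eq:D} fail. Then there is $G>0$ with the following
property. For every index function $\psi$ and every positive summable
sequence $(t_i)$ there are an injective $A:\ell^1\to\ell^2$, satisfying
\eqref{eq:B} with $B=1$ and {\rm(S)} with $(G\gamma_n)$ and $(c_n)$, and an
element $\xdag$ whose nonzero components are the $t_i$, such that
$\limsup_{\delta\to0}E(\delta)/\psi(\delta)=\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Note that $\tilde c_n\ge1$ and $2n\le\Phi(n)\le3(\gamma_n/\tilde c_n)^2$.

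(a) Enlarging $B$, we may assume $BG\ge1$. Choose $R\in\N$ with
$2^R\ge8B^2G^2$. Split the sequence from \eqref{eq:D} according to the
residue of $l$ modulo $R$ and the parity of $n_l$. The series diverges on one
of these $2R$ parts. Since $n_{l+R}\ge2^{R-1}\Phi(n_l)$, we may therefore
assume, after dropping the first term, that
\[
n_{l+1}\ge8B^2G^2(\gamma_{n_l}/\tilde c_{n_l})^2,\qquad
n_l=2m_l+\iota,\quad m_l\ge1,
\]
with a fixed $\iota\in\{0,1\}$. By Proposition~\ref{pr:size} and monotonicity,
Assumption~\ref{as:main} holds with $G\gamma_{2m+\iota}$ and $c_{2m+\iota}$ at
index $m$ and with $d_k=B/\sqrt k$. From $m_l+1\le n_l\le2(m_l+1)$ we get
$\tilde c_{n_l}\le\hat c_{m_l}\le\sqrt2BG\,\tilde c_{n_l}$ and
\[
G\gamma_{n_l}\,d_{m_{l+1}+1}\le\frac{\sqrt2BG\gamma_{n_l}}{\sqrt{n_{l+1}}}
\le\frac{\tilde c_{n_l}}2\le\frac{\hat c_{m_l}}2 .
\]
So every finite run of consecutive $m_l$ is a chain with $q=1/2$. Its factor
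is the product of the numbers $1-\frac1{2(\hat c_{m_l}+1)}$, and
$\sum_l1/(\hat c_{m_l}+1)=\infty$. Hence $N_\kappa(n)<\infty$ for all $n$ and
$\kappa=(1-\beta)/2$. Theorem~\ref{th:vi} gives the claim with
$K(n)=2N_\kappa(n)+1$.

(b) Let $W(n)$ be the supremum of $\sum_l1/\tilde c_{n_l}$ over all finite
sequences with $n_1\ge n$ and $n_{l+1}\ge\Phi(n_l)$. Then $W$ is
nonincreasing and
\begin{equation}\label{eq:W}
W(n)\ge1/\tilde c_n+W(\Phi(n)).
\end{equation}
Moreover, $W(n)\to0$. Otherwise there would be such sequences starting
arbitrarily late with sums bounded away from zero, and concatenating them
would give \eqref{eq:D}.

Let $c_*:=\min\{c_1,2\}$ and fix $\mu\in(1/c_*,1)$. Choose first $n_0$ and
then $L_0>n_0$ so large that
\[
\mu+4W(n_0)<1,\qquad
1+\mu\frac{n_0}{L_0}+4W(n_0)\le c_*\mu\Bigl(1-\frac{n_0}{L_0}\Bigr).
\]
With $w_k:=W(k)-W(k+1)\ge0$ define
\[
h:=\chi_1+\mu\frac{\chi_{L_0}}{L_0}
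+4\sum_{k\ge n_0}w_k\frac{\chi_{2k}}{2k}.
\]
This sequence is nonincreasing, and $\|h\|_1=1+\mu+4W(n_0)<2$. We claim that
it satisfies condition (a) of Lemma~\ref{lem:blocks} for all $n$, with
$G_0\gamma_n$ in place of $\gamma_n$, where $G_0:=2\sqrt{L_0}\ge\sqrt6$.

For $n<n_0$ take $L=L_0$. Then $\min\{c_n,G_0\gamma_n/\sqrt L\}\ge c_*$ and
\[
H_n\le1+\mu\frac{n_0}{L_0}+4W(n_0)
\le c_*\mu\Bigl(1-\frac{n_0}{L_0}\Bigr)\le c_*(H_{n+L}-H_n).
\]
For $n\ge n_0$ take $L=2\Phi(n)\le6(\gamma_n/\tilde c_n)^2$. Then
$\min\{c_n,G_0\gamma_n/\sqrt L\}\ge\tilde c_n$, and \eqref{eq:W} gives
\[
H_{n+L}-H_n\ge4\sum_{k=n}^{\Phi(n)-1}w_k\Bigl(1-\frac n{2k}\Bigr)
\ge2\bigl(W(n)-W(\Phi(n))\bigr)\ge\frac2{\tilde c_n}
\ge\frac{H_n}{\tilde c_n}.
\]
Thus the lemma applies with $h^{(i)}=h$, $g^{(i)}=\chi_1$,
$\rho=2-\|h\|_1$ and \emph{arbitrary} $\omega_i\in(0,1]$, and it gives (S)
with $G=2G_0$. Choose $\omega_i$ so small that $\psi(\delta_i)\le t_i/i$.
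Then $\delta_i\to0$ and $E(\delta_i)\ge\rho\,i\,\psi(\delta_i)$.
\end{proof}

\begin{remark}
Let $\gamma_n=n^a$ with $a>1/2$, and let $c_n=2(\log\log(n+16))^\lambda$ with
$\lambda>0$. Then $\tilde c_n=c_n$ for large $n$, and
$\log\Phi(n)/\log n\to2a>1$. Along every sequence admitted in \eqref{eq:D},
$\log\log n_l$ grows at least linearly in $l$, and it grows exactly linearly
if $n_{l+1}=\Phi(n_l)$. So these constants guarantee a rate if and only if
$\lambda\le1$.
\end{remark}

\section{Restricted injectivity property}\label{sc:rip}

The restricted injectivity property of \cite[Section~5]{FHV16} is the lower
bound
\begin{equation}\label{eq:rip}
\|x\|_1\le\gamma_n\|Ax\|_Y\qquad\text{for all $n$ and all $x$ with }
|\supp x|\le n .
\end{equation}
By Lemma~\ref{lem:dual} it is condition (S) with $c_n=\infty$. To obtain rates
from it, \cite{FHV16} additionally requires $c_n=c<1$. The classical arguments
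of compressed sensing \cite{CRT06,BRT09} also estimate the sorted tail of a
vector by an upper $\ell^2$-bound. They use a lower $\ell^2$-bound at a single
sparsity level, which must be large enough in comparison with the upper bound.
The next result needs no such comparison, because it accumulates a small gain
from each level.

\begin{theorem}\label{th:rip}
{\rm(a)} Let \eqref{eq:B} and \eqref{eq:rip} hold, and assume
\begin{equation}\label{eq:series}
\sum_{k=1}^\infty\frac1{\sqrt k\,\gamma_k}=\infty .
\end{equation}
Let $K(n)$ be the least integer $K$ with
$\sum_{k=2n+2}^K1/(\sqrt k\,\gamma_k)\ge24B$. Then every $\xdag\in\ell^1$
satisfies \eqref{eq:vi} with $\beta=1/2$ and
\[
\varphi(t)=2\inf_{n\in\N}\bigl(\sigma_n(\xdag)+\gamma_{K(n)}\,t\bigr).
\]
{\rm(b)} Let $(\gamma_n/\sqrt n)$ be nondecreasing and $\gamma_1\ge1$, and let
\eqref{eq:series} fail. Then the conclusion of Theorem~\ref{th:dich}\,{\rm(b)}
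holds with $c_n=\infty$. Thus, for some $G$, injectivity, \eqref{eq:B} and
\eqref{eq:rip} with the constants $G\gamma_n$ together guarantee no rate.
\end{theorem}

\begin{proof}
(a) Proposition~\ref{pr:size} gives Assumption~\ref{as:main} with
$\hat c_m=B\gamma_{2m}/\sqrt{m+1}$. Testing \eqref{eq:B} and \eqref{eq:rip}
with $\chi_{2m}$ shows $B\gamma_{2m}\ge\sqrt{2m}$, so $\hat c_m\ge1$. Put
$m_l:=4^{l-1}(n+1)$ and $n_l:=m_l-1$, and let $J$ be maximal with
$2m_J\le K(n)$. Then $n_1,\dots,n_J$ is a chain with $q=1/2$, and
\[
\sum_{2m_l\le k<2m_{l+1}}\frac1{\sqrt k\,\gamma_k}
\le\frac{6m_l}{\sqrt{2m_l}\,\gamma_{2n_l}}=\frac{3\sqrt2\,B}{\hat c_{n_l}} .
\]
Since $K(n)<2m_{J+1}$, summation over $l$ gives
$\sum_{l\le J}1/\hat c_{n_l}\ge4\sqrt2$. The factor of the chain is therefore
\[
\prod_{l=1}^J\Bigl(1-\frac1{2(\hat c_{n_l}+1)}\Bigr)
\le\exp\Bigl(-\sum_{l=1}^J\frac1{4\hat c_{n_l}}\Bigr)
\le e^{-\sqrt2}<\frac14 .
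\]
Hence $2N_{1/4}(n)\le2n_J\le K(n)$, and Theorem~\ref{th:vi} applies.

(b) Here $\tilde c_n=\gamma_n/\sqrt n$ and $\Phi(n)=2n$. Every sequence
admitted in \eqref{eq:D} satisfies $n_l\ge2^{l-1}$, so
$\sum_l1/\tilde c_{n_l}\le\sum_{l\ge0}2^{l/2}/\gamma_{2^l}$. The last series
converges by Cauchy's condensation test. Thus \eqref{eq:D} fails.
\end{proof}

\begin{remark}\label{rem:rip}
Let $\sigma_n(\xdag)=\cO(n^{-s})$. If $\gamma_n=G\sqrt n$, then $K(n)=\cO(n)$
and the rate is $\cO(\delta^{s/(s+1/2)})$, however large $BG$ is. If
$\gamma_n=G\sqrt n\,(1+\log n)$, then $K(n)$ grows polynomially and we still
obtain a H\"older rate. Constants of order $\sqrt n\,(1+\log n)^\lambda$ with
$\lambda>1$ guarantee no rate.
\end{remark}

\section{Examples}\label{sc:ex}

Let $h\in\ell^2\setminus\ell^1$ be positive and nonincreasing, and let
$A:\ell^1\to\ell^2$ be the restriction of the orthogonal projection onto
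$h^\perp$. This models denoising when the data also contain an unknown
multiple of a background signal $h$. The operator is injective and satisfies
\eqref{eq:B} with $B=1$. No $e^{(k)}$ lies in $\mathcal R(A^*)=h^\perp$, so
the hypotheses of \cite{BFH13,MH21} fail. The elements $\eta$ from
\eqref{eq:eta} satisfy $A^*\eta=\eta$.

\begin{example}[Slowly decaying background]
For $h_k=k^{-3/4}$ we have $H_n\le4n^{1/4}$ and
$H_{2n}-H_n\ge2^{-3/4}n^{1/4}$. So \eqref{eq:eta} with $L=n$ gives
\eqref{eq:rip} with $\gamma_n=8\sqrt n$. If $\sigma_n(\xdag)=\cO(n^{-s})$,
Remark~\ref{rem:rip} yields the rate $\cO(\delta^{s/(s+1/2)})$, the same as
for denoising without a background.
\end{example}

\begin{example}[Linear trend, and the question of Flemming and Gerth]
Let $h_k=1/k$. These are the sine coefficients of $t\mapsto(\pi-t)/2$ on
$(0,\pi)$. Now \eqref{eq:eta} with $L=n$ gives \eqref{eq:rip} with
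$\gamma_n=3\sqrt n\,(1+\log n)$, the borderline case in Remark~\ref{rem:rip}.

For $c\in(0,\infty)$ let $\gamma_n(c)$ be the least constant admissible in (S)
at level $n$ with $c_n=c$, for the family of Section~\ref{sc:nat} or that of
Section~\ref{sc:size}. We claim that
\begin{equation}\label{eq:FG}
\gamma_n(c)\asymp n^{\frac12+\frac1{2c}}\qquad\text{as }n\to\infty .
\end{equation}
For the upper bound take $L=\lceil2e^{1/c}n^{1+1/c}\rceil$. Then
\[
H_{n+L}-H_n\ge\log\frac L{2n}\ge\frac{1+\log n}c\ge\frac{H_n}c ,
\]
and \eqref{eq:eta} gives $\gamma_n(c)\le\sqrt n+c\sqrt L$. For the lower bound
take $N=\lfloor n^{1+1/c}\rfloor$ and $x=P_{\{1,\dots,N\}}h$. Then
$\|Ax\|_2\le\|h-x\|_2\le N^{-1/2}$, and \eqref{eq:primal} with
$M=\{1,\dots,n\}$ yields
\[
\frac{\gamma_n(c)}{\sqrt N}\ge H_n-c\,(H_N-H_n)\ge H_n-c\log\frac Nn
\ge H_n-\log n\ge\frac12 .
\]
This proves \eqref{eq:FG} and answers the question in
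\cite[Section~5]{FG18}, where $c$ is called $\mu$. For this one injective and
weak*-to-weak continuous operator, any two different values of $c$ lead to
different orders of growth of $\gamma_n$.
\end{example}

\section{Outlook}\label{sc:out}

For the ordering by size, the upper bound \eqref{eq:nu} holds for all $c$,
whereas Proposition~\ref{pr:sizesharp} excludes the jump points
$c=(2^{1/m}-1)^{-1}$. We have not determined the exact worst-case exponent at
these points. For the natural ordering, Theorem~\ref{th:vi} also covers
unbounded sequences $(c_n)$, but we have proved a converse of the type of
Theorem~\ref{th:dich}\,(b) only for the ordering by size. Finally, our lower
bounds concern the method \eqref{eq:l1}. It would be of interest to know
whether weighted or nonconvex penalties can avoid the steps in \eqref{eq:nu}.

\end{document}
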